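# Posterior Recovery Thresholds of the Phylogenetic Indian Buffet Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The phylogenetic Indian buffet process (pIBP) replaces the exchangeability of the Indian buffet process (IBP) by a tree on the subjects. Existing theory compares the two priors only through upper bounds, and only when the number $p$ of measurements is much larger than the number $n$ of subjects. We determine the effect of the tree when $p$ is smaller. Suppose the $K$ true features are linearly independent clades of a balanced tree without very short edges, and the mass parameter is fixed. Then the pIBP posterior recovers the feature similarity matrix exactly once $p$ exceeds $\sqrt K$ times a power of $\log n$. Here $K$ may be as large as $n$, and the exponent $1/2$ cannot be improved. By contrast, the IBP posterior can need order $n$ measurements because of a single pair of nested features. In the two-group model, the thresholds are of order $\log n$ for pIBP and of order $n$ for IBP. The comparison can also be reversed: there is a single feature that IBP recovers from order $\log n$ measurements and for which pIBP is inconsistent whenever $p=o(n/\log n)$. The proofs rest on tests whose error exponents grow with the rank of the estimation error, and on a rigidity property of nearly orthogonal integer matrices.

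**Bayesian Nonparametrics, Indian Buffet Process, Binary Factor Model, Exact Recovery.**

## 1 Introduction

A latent feature model describes each subject by the hidden binary features that it carries. The Indian buffet process (IBP) [5] is the standard prior for such models when the number of features is unknown. The phylogenetic Indian buffet process (pIBP) [8] lets features be inherited along a known tree, for example a tree of tumor subtypes. Whoever supplies the tree needs to know how much is gained if it is right and how much is lost if it is wrong.

Chen, Gao and Zhao [3] posed this question in frequentist terms. For $n$ subjects, $p$ measurements and $K_0$ true features, they proved the contraction rate $K_0^4n^3/p$ for the feature similarity matrix in squared Frobenius norm. Their bound improves by a power of $K_0$ under a well-specified two-group tree, and it is unchanged under a mis-specified one. Li et al. [7] obtained better bounds for sparse features. These results leave the question open. They are upper bounds, so they cannot show that either prior is worse than the other. They also require $p/n\to\infty$, whereas the simulations in [3] separate the priors when $p\le 30$ and $n$ is in the hundreds.

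In this paper, we prove upper and lower bounds on the number of measurements that each posterior needs. There are three findings.

1. **A correct tree gives a square-root law.** On a balanced tree, and with a fixed mass parameter, pIBP recovers $K$ linearly independent clade features exactly from $\sqrt K$ measurements, up to logarithmic factors (Theorem 4.4). The features may therefore far outnumber the measurements. The exponent $1/2$ is sharp, and the law fails if either the balance or the fixed mass parameter is given up (Theorem 4.5).
2. **The gain over IBP can be exponential.** For a bounded number of clade features, pIBP needs at most order $\log n$ measurements, whatever the shape of the tree (Theorem 4.3). IBP needs order $n$ for large nested features, and also in the two-group model of [3] (Theorems 5.1 and 5.2).
3. **The loss can be nearly as large.** One feature that misses a small fraction of a group makes pIBP inconsistent for all $p=o(n/\log n)$, although IBP recovers it from order $\log n$ measurements. A hyperprior on the strength of the tree does not repair this (Theorem 5.3).

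The first finding is out of reach of the usual prior mass argument. The truth has prior mass about $n^{-K}$, and its nearest competitors can only be rejected with error $e^{-O(p)}$. That argument therefore requires $p\gtrsim K\log n$. We instead sort competitors by the *rank* of their error, and compare the testing exponent with the prior odds one rank at a time.

Section 2 states the model and Section 3 describes the priors. Section 4 develops the method and the recovery thresholds of pIBP. Section 5 compares pIBP with IBP. Section 6 discusses related work and the limits of the results. All proofs are in the appendices.

## 2 Problem Setting

### 2.1 Notation

We write $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and spectral norms, $e_i$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector and $a\wedge b$ for $\min(a,b)$. A set of subjects is identified with its indicator vector. Limits are taken as $n\to\infty$, and inequalities are asserted for sufficiently large $n$. The tree, the truth and $p$ may all vary with $n$. Positive constants $c,C$ may change from line to line and depend only on quantities that are held fixed.

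### 2.2 Binary Factor Model

We observe the $n\times p$ matrix
$$X=ZA+E,$$
where $Z$ is a binary matrix with $n$ rows and finitely many nonzero columns, and $A$ and $E$ have independent $N(0,1)$ entries. As in the main text of [3], both variances are known. The columns of $X$ are independent $N(0,I+ZZ^T)$ vectors. We write $P_Z$, $E_Z$ and $f_Z$ for the law, expectation and density of $X$. Matrices that differ by the order of their columns are identified.

### 2.3 Exact Recovery of $ZZ^T$

The identifiable parameter is the feature similarity matrix $G=ZZ^T$. Let $Z_0\neq0$ be the truth, let $G_0=Z_0Z_0^T$, and let $q$ be the largest number of true features carried by one subject. We say that the posterior

- *recovers* $G_0$ if $E_{Z_0}\Pi(G=G_0\mid X)\to1$;
- *misses* $G_0$ if $E_{Z_0}\Pi(G=G_0\mid X)\to0$.

Recovery implies contraction at every rate and in every norm.

## 3 Tree Structured Priors

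### 3.1 IBP and pIBP

The subjects are the leaves of a rooted tree. Every internal node has at least two children, and every path from the root to a leaf has length $1$. A *clade* is the set of leaves below an edge; in particular, single leaves are clades. Let $\tau$ be the length of the shortest edge. We assume $\tau\ge1/n$.

For $\gamma>0$, let each edge of length $t$ mutate independently with probability $1-e^{-\gamma t}$. Let $z(\gamma)$ be the set of leaves below some mutated edge. The pIBP with mass parameter $\alpha$ draws one such column for each stick-breaking weight $\pi=1-e^{-\gamma}$ [8, 15]. The weights form a Poisson process of intensity $\alpha\,d\pi/\pi$ on $(0,1)$. Hence the multiplicities $N_z$ of the nonzero columns $z\in\{0,1\}^n$ are independent Poisson variables with means $\alpha\lambda(z)$, where
$$\lambda(z)=\int_0^\infty \mathbb P\{z(\gamma)=z\}\,\frac{d\gamma}{e^\gamma-1}.$$
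For a set of vectors, $\lambda$ denotes the sum over its nonzero binary elements. With $H=\sum_{z\ne0}\lambda(z)$,
$$\Pi(Z)=e^{-\alpha H}\prod_{z\ne0}\frac{(\alpha\lambda(z))^{N_z}}{N_z!}; \tag{1}$$
see also [7]. IBP is the case of the star tree, where a column with $m$ ones has
$$\lambda(z)=\frac{(m-1)!\,(n-m)!}{n!}. \tag{2}$$

### 3.2 The Mass Parameter

We consider a fixed $\alpha>0$ and also the $\mathrm{Gamma}(1,1)$ hyperprior used in [3]. Let $K_+$ be the number of columns of $Z$. Under the hyperprior,
$$\Pi(Z)=\frac{K_+!}{(1+H)^{K_++1}}\prod_{z\neq0}\frac{\lambda(z)^{N_z}}{N_z!}. \tag{3}$$
Results hold for both choices unless one is specified.

## 4 Recovery Thresholds of pIBP

### 4.1 A General Method Based on Rank

The matrix $G-G_0$ has integer entries. If its rank is $r$, it has an $r\times r$ minor of absolute value at least one. This forces a statistical distance proportional to $r$.

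**Lemma 4.1.** *There is a universal $c>0$ with the following property. Let $r_*=\lfloor cp/(q^2\log n)\rfloor$ and suppose $r_*\geq1$. Then there is a test $\phi$ such that $E_{Z_0}\phi\le1/n$ and*
$$E_Z(1-\phi)\le\exp\left\{-\frac{cp}{q^2}\big(\operatorname{rank}(G-G_0)\wedge r_*\big)\right\}$$
*for every $Z$ with at most $n^4$ columns.*

**Theorem 4.1.** *If $r_*\ge1$, then for every prior on binary matrices,*
$$E_{Z_0}\Pi(G\ne G_0\mid X)\le\frac1n+\frac{\Pi(K_+>n^4)}{\Pi(Z_0)}+\sum_{r\ge1}\frac{\Pi(\operatorname{rank}(G-G_0)=r)}{\Pi(Z_0)}\,e^{-cp(r\wedge r_*)/q^2}.$$

Our priors satisfy $\Pi(K_+>n^4)\le e^{-n^3}$. Consequently, if $\ell=-\log\Pi(Z_0)\le n^3/2$, the posterior recovers $G_0$ when
$$p\ge Cq^2(\ell+\log n). \tag{4}$$
For IBP and for the two-group tree defined below, every column has $\lambda(z)\ge e^{-Cn}$, as one sees by taking $\gamma\in[1,2]$ and mutating only terminal edges. With boundedly many features, both posteriors therefore recover $G_0$ exactly once $p\ge Cn$. Any difference between them must occur at smaller $p$.

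### 4.2 Balanced Trees and Factor Decomposition

A tree is *balanced* if, for $l=1,\dots,D$, every node of level $l-1$ has the same number $b_l$ of children, attached by edges of the same length $t_l$. The root has level $0$ and the leaves have level $D\le\log_2n$. Examples are the star, the complete binary tree with equal edges, and the *two-group tree* of [3]. In the last of these, two groups $S_1,S_2$ of size $n/2$ hang from top edges of fixed length $\eta\in(0,1)$, and the terminal edges have length $1-\eta$.

Let $s(z)$ be the least number of disjoint clades whose union is $z$. Let $s(Z)$ be the sum of $s(z)$ over the columns of $Z$. This is the parsimony score for irreversible characters [1]. We decompose the truth as
$$Z_0=[Z',Z''], \tag{5}$$
where $Z'$ consists of $K\geq1$ linearly independent clades and $Z''$ contains all other columns. Linear independence means that the columns of $Z'$ are distinct and that each has a carrier belonging to no smaller column of $Z'$. In a tumor phylogeny, this says that every ancestral clone has been sampled. The score $s(Z'')$ measures the departure from this situation.

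### 4.3 Prior Mass

The main estimate bounds the prior odds of all rank-$r$ perturbations of the truth, with no dependence on $K$. Put
$$\Lambda=\frac{\log n}{\tau}.$$

**Theorem 4.2.** *Let the tree be balanced and let $\alpha$ be fixed. If the columns of $Z'$ are linearly independent clades, then for every $r\ge1$,*
$$\Pi\big(\operatorname{rank}(G-Z'Z'^T)\le r\big)\le\exp(Cr\Lambda^{10})\,\Pi(Z').$$

A perturbation of small rank can change every feature. For example, adding one common set of subjects to all columns, or complementing all columns, changes $G$ by a matrix of rank at most two. The proof shows that every perturbation of small rank is of this general kind: modulo a subspace of dimension $O(r\log n)$, the true columns reappear up to sign. It then shows that a balanced tree gives such altered columns little total intensity.

### 4.4 Recovery Thresholds

We first give a bound for trees of any shape.

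**Theorem 4.3.** *For any tree and any $Z_0$ with at most $n$ columns, the pIBP posterior recovers $G_0$ if $p\ge Cq^2s(Z_0)\log n$.*

Our main result replaces the number of clade features by its square root.

**Theorem 4.4.** *Let the tree be balanced and let $\alpha$ be fixed. Let $Z_0$ have the decomposition (5), with $s=s(Z'')\le n$. The pIBP posterior recovers $G_0$ if*
$$p\ge Cq^2\Big\{\sqrt K\log n+(s+1)\Lambda^{10}\Big\}.$$

If $Z''$ is empty, then $q\le\log_2n$, and $G_0$ determines $Z_0$ by Lemma A.2. If also $1/\tau$ is at most a power of $\log n$, the posterior identifies every feature of every subject from $\sqrt K(\log n)^{O(1)}$ measurements. This holds for every $K\le n$.

The next theorem shows that the exponent is sharp and that both assumptions on the prior are needed. A *private* feature is a column $e_i$.

**Theorem 4.5.**

*(i) Fix $\alpha$ and $\delta\in(0,1/2)$. Let $n=2^dK$ with $d\ge1$ and $K\ge n^\delta$. Take the balanced tree with $d$ binary levels of edge length $1/(2d)$, followed by groups of $K$ leaves at edge length $1/2$. Let $Z_0$ consist of the $K$ private features of one group. The posterior misses $G_0$ if $p\le K^{1/2-\delta}$.*

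*(ii) Take the two-group tree with the Gamma hyperprior. Let $Z_0$ consist of any $K$ linearly independent clades. The posterior misses $G_0$ if $p=o(K/\log^2n)$.*

*(iii) Fix $\alpha$. Take two groups of unequal sizes $K\le n^{1/5}$ and $n-K$, with all edges of length $1/2$. Let $Z_0$ consist of the $K$ private features of the small group. The posterior misses $G_0$ if $p=o(K)$.*

In part (i), the threshold is therefore $K^{1/2+o(1)}$. The proof explains the square root. About $p$ dense features with suitable loadings can imitate all $K$ private features at once. Specifying those loadings costs about $p^2$ in log prior mass, while specifying the true features costs about $K$.

## 5 Comparison of IBP and pIBP

### 5.1 Well-Specified Trees

Inheritance along a tree produces nested features. The exchangeable prior resists them.

**Theorem 5.1.** *Let the columns of $Z_0$ be linearly independent clades of some tree. Suppose two of them satisfy $T\subsetneq S$, with $|S|\le n/3$ and $|T|\to\infty$. The IBP posterior misses $G_0$ if $p\le|T|$.*

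On the complete binary tree, take any such $Z_0$ with $|S|=n/4$ and $|T|=n/8$. IBP needs more than $n/8$ measurements, while pIBP with fixed $\alpha$ needs at most $\sqrt K(\log n)^{O(1)}$.

In the two-group model, the orders of both thresholds can be identified. Moreover, the error of IBP is of the same order as $\|G_0\|_F^2=n^2/2$.

**Theorem 5.2.** *Let $Z_0=[S_1,S_2]$ and fix $\delta>0$.*

*(i) The two-group pIBP posterior recovers $G_0$ if $p\ge C\log n$, and misses it if $p\le(2-\delta)\log n$.*

*(ii) The IBP posterior recovers $G_0$ if $p\ge Cn$. If $p\le(2\log2-\delta)n$, then*
$$E_{Z_0}\Pi\big(\|G-G_0\|_F^2\le cn^2\mid X\big)\to0.$$

### 5.2 Mis-Specified Trees

**Theorem 5.3.** *Consider the two-group pIBP, with $\eta\in(0,1)$ fixed or drawn from a fixed prior on $[0,1)$ that is not concentrated at $0$. Fix a sufficiently small $\epsilon>0$. Let $Z_0$ be the single column $S_1\setminus B$, where $B\subset S_1$ and $|B|=\lfloor\epsilon n\rfloor$.*

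*(i) The IBP posterior recovers $G_0$ if $p\ge C\log n$.*

*(ii) If $p=o(n/\log n)$, the pIBP posterior satisfies*
$$E_{Z_0}\Pi\big(\|G-G_0\|_F^2\le cn^2\mid X\big)\to0.$$

The true feature here is confined to one group and agrees with that group on all but $\epsilon n$ subjects. Nevertheless, pIBP prefers the whole group together with a second feature that cancels it on $B$. Since $\eta=0$ is IBP, part (ii) also covers every fixed nontrivial mixture of IBP and pIBP. The theorems of [3] are not contradicted, because they assume $p/n\to\infty$. The robustness that they suggest does not extend to smaller $p$.

## 6 Discussion

### 6.1 Related Work

The closest results are [3] and [7]. In our notation, for features with at most $m$ carriers, [7] gives the spectral norm rate
$$p^{-1/2}\max\{\sqrt n,\sqrt{mK_0\log (n+1)}\}\max\{1,\|G_0\|\},$$
provided this tends to zero. The rate is the same for IBP and pIBP. Neither paper gives a lower bound or treats $p\lesssim n$. Posterior contraction with dimension larger than sample size is known for sparse continuous loadings [10], under different priors. Limitations of the standard testing argument in other models are studied in [6].

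Several ingredients have known origins. Theorem 4.1 starts from the discrete form in [3] of Schwartz's argument [12]. Comparing prior odds with testing errors shell by shell goes back at least to [4]; here the shells are defined by rank. Rank and determinant bounds on pairwise errors are familiar from space-time coding [14]. Inequality (7) below is the standard device for posterior lower bounds [2]. The averaging in Theorem 5.3(i) is a quantitative Doob argument, as in [11]. Lemma B.2 uses Odlyzko's conditioning argument [9] and the cross-ratio inequality for maps of negative Schwarzian derivative (see [13] for such maps). Moment matching before Gaussian smoothing, used in Lemma B.3, appears for example in [16]. We prove the versions that we need.

### 6.2 Scope of the Results

Our thresholds concern these posteriors and are not information-theoretic limits. Rounding $XX^T/p-I$ recovers $G_0$ when $p\ge Cq^2\log n$, without any tree. The large effects in Section 5 arise because the prior chooses among factorizations whose likelihoods are close.

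The square-root law is sharp in the worst case over balanced trees and clade features, and particular truths may need fewer measurements. We have not optimized the power of $\Lambda$. Linearly dependent clades enter Theorem 4.4 through $s$, and we do not know whether they too obey a square-root law. Unknown variances are not treated.

## Appendix A. Proofs

### A.1 Preparatory Lemmas

**Lemma A.1.**

*(i) $H\le1+\log n$ and $\Pi(K_+>n^4)\le e^{-n^3}$.*

*(ii) $\lambda(z)\ge c\,(\tau/4n)^{s(z)}$.*

*(iii) If $z\ne0$ has $N\ge1$ zeros and all terminal edges have length at least $t$, then $\lambda(z)\le1/(tN)$.*

*(iv) If $Z\neq0$ has at most $2n$ columns, then $\Pi(Z)\ge e^{-Cs(Z)\log n}$. If moreover $\alpha$ is fixed and $Z=[Z',Z'']$, then $\Pi(Z)\ge e^{-Cs(Z'')\log n}\,\Pi(Z')$.*

*Proof.* The total edge length is at most $n$, so
$$H\le\int_0^\infty\frac{1-e^{-n\gamma}}{e^\gamma-1}\,d\gamma=\sum_{i\le n}\frac1i.$$
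The variable $K_+$ is Poisson with mean $\alpha H$, or geometric with mean $H$. This gives (i).

For (ii), take $\gamma\in[1/(2n),1/n]$ and mutate exactly the edges above $s(z)$ clades that partition $z$. For (iii), a given carrier of $z$ must equal one and $N$ other terminal edges must be unmutated. This has probability at most $(1-e^{-\gamma})e^{-\gamma tN}$, and we integrate.

Part (iv) follows from (1), (i) and (ii), because $\tau\geq1/n$ and all multiplicities are at most $2n$. Under the hyperprior, first restrict to $\alpha\in[1,2]$. ∎

**Lemma A.2.** *Let the columns $u_1,\dots,u_K$ of $Z'$ be linearly independent clades. There is a matrix $R$, with columns of the form $e_i$ or $e_i-e_j$, such that $Z'^TR=I$. Moreover, $ZZ^T=Z'Z'^T$ implies $Z=Z'$.*

*Proof.* Two clades are either nested or disjoint. The maximal columns strictly inside $u_k$ are therefore disjoint, and by independence they do not cover $u_k$. Choose an uncovered $i_k\in u_k$. The columns containing $i_k$ are exactly those containing $u_k$. Let column $k$ of $R$ be $e_{i_k}-e_{i_{k'}}$, where $u_{k'}$ is the smallest column strictly containing $u_k$, or $e_{i_k}$ if there is none. Then $Z'^TR=I$.

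If $ZZ^T=Z'Z'^T$, the integer matrix $B=Z^TR$ satisfies $B^TB=I$ and $ZB=Z'$. Its columns are signed coordinate vectors, so $Z$ contains all columns of $Z'$. Comparing traces shows that it has no others. ∎

The marginal density of $X$ is at least $\Pi(Z_0)f_{Z_0}$. Hence, as in [3], every test $\phi$ satisfies
$$E_{Z_0}\Pi(G\ne G_0\mid X)\le E_{Z_0}\phi+\sum_{Z:\,G\ne G_0}\frac{\Pi(Z)}{\Pi(Z_0)}E_Z(1-\phi). \tag{6}$$
For lower bounds, we compare the truth with a competitor $Z_1$.

**Lemma A.3.** *Let $L=\log(f_{Z_0}/f_{Z_1})(X)$. For every set $\mathcal A$ and every $t$,*
$$E_{Z_0}\Pi(\mathcal A\mid X)\le P_{Z_0}(L>t)+e^t\,\frac{\Pi(\mathcal A)}{\Pi(Z_1)}. \tag{7}$$
*The following bounds hold under $P_{Z_0}$.*

*(a) If $Z_1$ is obtained by replacing a column $u$ of $Z_0$ with $u\pm v$, where $v$ is another column, then $L\le p/2+O_P(\sqrt p)$.*

*(b) If $Z_1$ has at most $n$ columns, $Z_0=Z_1M$ with $\|M\|^2\le2$, and $\operatorname{rank}(Z_1Z_1^T-G_0)\le2$, then $L\le O_P(p\log n)$.*

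*Proof.* On $\{L\le t\}$, the marginal density is at least $e^{-t}\Pi(Z_1)f_{Z_0}$. Fubini's theorem gives (7).

For (a), let $a,a'$ be the loading rows of $u,v$. Then $ua+va'=(u\pm v)a+v(a'\mp a)$. Both laws of $X$ are thus images, under $(A,E)\mapsto Z_1A+E$, of two laws of $(A,E)$. Their log likelihood ratio is
$$L'=\tfrac12\big(\|a'\mp a\|^2-\|a'\|^2\big),$$
which has mean $p/2$ and variance $O(p)$ under the truth. Since $P_{Z_1}(L>t)\le e^{-t}$, a change of measure gives $P_{Z_0}(L>t)\le \mathbb P(L'>t-x)+e^{-x}$ for every $x>0$. This proves (a).

For (b), write $\Sigma_i=I+Z_iZ_i^T$. At most two eigenvalues of $\Sigma_1^{-1}\Sigma_0$ differ from $1$, and they lie in $[(1+n^2)^{-1},2]$. Hence $E_{Z_0}L\le Cp\log n$. The negative part of a log likelihood ratio has expectation at most $1$, so Markov's inequality applies to the positive part. ∎

**Lemma A.4.** *For every $\delta>0$ there is $\epsilon_0>0$ with the following property. Let $y$ be a binary vector of length $n-1$ or $n-2$ whose number of ones is within $\epsilon_0n$ of $n/2$. Any i.i.d. Bernoulli vector lies within Hamming distance $\epsilon_0n$ of $y$ with probability at most $e^{-(\log2-\delta)n}$.*

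*Proof.* Let $n'$ be the length. By exchangeability, a given vector with $k$ ones has probability at most $\binom{n'}k^{-1}$. For small $\epsilon_0$, this is at most $e^{-(\log2-\delta/2)n}$ throughout the Hamming ball, and the ball has at most $e^{\delta n/2}$ points. ∎

### A.2 Proofs of Lemma 4.1 and Theorem 4.1

Let $U$ be a set of subjects and put $\Sigma_0=I+(G_0)_{UU}$. Let $\Gamma$ be a positive semidefinite integer matrix on $U$ such that $\Delta=\Gamma-(G_0)_{UU}$ has rank at least $j$. Let $\mu_i>-1$ be the eigenvalues of $\Sigma_0^{-1/2}\Delta\Sigma_0^{-1/2}$, in decreasing order of absolute value.

Choose a nonsingular $j\times j$ submatrix $\Delta_{JJ'}$ and put $b=q+1$. Apply the QR decomposition to the columns of $\Sigma_0^{1/2}$ indexed by $J$, and to those indexed by $J'$. Together with Hadamard's inequality, this gives
$$1\le|\det\Delta_{JJ'}|\le\sqrt{\det(\Sigma_0)_{JJ}\,\det(\Sigma_0)_{J'J'}}\;\prod_{i\le j}|\mu_i|\le b^j\prod_{i\le j}|\mu_i|. \tag{8}$$

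The Hellinger affinity of $N(0,\Sigma_0)$ and $N(0,I+\Gamma)$ is $\exp\{-\sum_i\beta(\mu_i)\}$, where
$$\beta(\mu)=\frac14\log\Big(1+\frac{\mu^2}{4(1+\mu)}\Big).$$
We have $\beta(\mu)\ge c\mu^2$ for $|\mu|\le1$, and $\beta(\mu)\ge c(1+\log\mu)$ for $\mu\ge1$. In both cases, $\beta(\mu)\ge cb^{-2}\log(2b|\mu|)$. Summing over $i\le j$ and using (8) gives $\sum_i\beta(\mu_i)\ge c_0j/q^2$ for a universal $c_0$. The likelihood ratio test based on the rows in $U$ therefore has both errors at most $e^{-c_0pj/q^2}$.

Take $c=c_0/44$ in the definition of $r_*$. Let $\phi$ be the maximum of these tests over $1\le j\le r_*$, over $|U|\le2j$, and over all such $\Gamma$ with entries in $\{0,\dots,n^4\}$. For each $j$ there are at most $n^{2j}(n^4+1)^{4j^2}\le n^{22j^2}$ tests. Since $22j\log n\le c_0p/(2q^2)$,
$$E_{Z_0}\phi\le\sum_{j\ge1}e^{-c_0pj/(2q^2)}\le\frac1n.$$

Now let $Z$ have at most $n^4$ columns and $G\ne G_0$. Put $j=\operatorname{rank}(G-G_0)\wedge r_*$. Let $U$ consist of the row and column indices of a nonsingular $j\times j$ submatrix of $G-G_0$. The test for $\Gamma=G_{UU}$ is among those defining $\phi$. This proves Lemma 4.1, and substitution in (6) proves Theorem 4.1. ∎

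### A.3 Proofs of Theorems 4.2–4.4

*Proof of Theorem 4.2.* Let $u_1,\dots,u_K$ be the columns of $Z'$. Suppose $\Delta=ZZ^T-Z'Z'^T$ has rank at most $r$. With $R$ from Lemma A.2, the matrix $B=Z^TR$ has entries in $\{0,\pm1\}$ and satisfies
$$B^TB=I+R^T\Delta R,\qquad ZB=Z'+\Delta R.$$
Lemma B.1 gives a matrix $P$, each of whose columns is zero or a signed coordinate vector, with $\operatorname{rank}(B-P)\le Cr\log n$. Hence
$$ZP-Z'=Z(P-B)+\Delta R$$
has rank at most $d_0=\lceil Cr\log n\rceil$. Each column of $ZP$ is either zero or, up to sign, a column of $Z$.

Choose at most $d_0$ columns of $ZP-Z'$ that span its column space. They involve a set $\mathcal J$ of at most $d_0$ indices and a set $V$ of at most $d_0$ distinct columns of $Z$. Define
$$W=\operatorname{span}\big(\{\mathbf 1\}\cup V\cup\{u_k:k\in\mathcal J\}\big),\qquad d=\dim W\le2d_0+1.$$
Every column of $ZP-Z'$ lies in $W$.

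By a fixed rule depending only on $W$, choose a maximal set $\mathcal K$ such that the $u_k$, $k\in\mathcal K$, are linearly independent modulo $W$. Then $|\mathcal K|\ge K-d$. For $k\in\mathcal K$ we have $u_k\notin W$, so column $k$ of $ZP$ is nonzero. Thus $Z$ has a column in
$$A_k=(W+u_k)\cup(W-u_k).$$

The sets $A_k$ are disjoint from each other and from $V$. For fixed $(\mathcal J,V)$, the prior probability that $Z$ contains $V$ and meets every $A_k$ is therefore at most
$$\prod_{v\in V}\alpha\lambda(v)\prod_{k\in\mathcal K}\alpha\lambda(A_k).$$
Lemma A.1 gives $\lambda(u_k)\ge c\tau/n$. By Lemma B.2,
$$\prod_{k\in\mathcal K}\frac{\lambda(A_k)}{\lambda(u_k)}\le\exp\Big\{\sum_{k\in\mathcal K}\frac{\lambda(A_k\setminus\{u_k\})}{\lambda(u_k)}\Big\}\le e^{Cd\Lambda^9/\tau}\le e^{Cr\Lambda^{10}}.$$
At most $d$ indices lie outside $\mathcal K$, so (1) gives
$$\prod_{k\in\mathcal K}\alpha\lambda(u_k)\le n^{Cd}e^{\alpha H}\,\Pi(Z').$$
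Finally, there are at most $(n+1)^{d_0}$ choices of $\mathcal J$, and $\sum_V\prod_{v\in V}\alpha\lambda(v)\le e^{\alpha H}$. A union bound completes the proof. ∎

*Proof of Theorem 4.3.* Lemma A.1 gives $\ell\le Cs(Z_0)\log n\le Cn^2\log n$. Apply (4). ∎

*Proof of Theorem 4.4.* We bound the terms in Theorem 4.1. Lemma A.1 gives $\Pi(Z_0)\ge e^{-C(K+s)\log n}$, so the term involving $K_+$ tends to zero.

Since $Z''$ has at most $s$ columns, $\operatorname{rank}(G-G_0)=r$ implies $\operatorname{rank}(G-Z'Z'^T)\le r+s\le r(s+1)$. By Theorem 4.2 and Lemma A.1(iv), the terms with $r\le r_*$ sum to at most
$$\sum_{r\ge1}\exp\Big\{r\Big(C(s+1)\Lambda^{10}-\frac{cp}{q^2}\Big)\Big\}.$$
The terms with $r>r_*$ sum to at most
$$\frac{e^{-cpr_*/q^2}}{\Pi(Z_0)}\le\exp\Big\{C(K+s)\log n-\frac{cp^2}{q^4\log n}\Big\}.$$
Both expressions tend to zero if the constant in the theorem is large enough. ∎

### A.4 Proof of Theorem 4.5

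In each part, Lemma A.2 shows that $G=G_0$ is equivalent to $Z=Z_0$.

*Part (i).* Let $S$ be the chosen group. Lemma A.1(iii) gives $\Pi(Z_0)\le(C/n)^K$. We bound the marginal density of $X$ from below.

Apply Lemma B.3 with an integer $M\ge1/\delta$ to obtain $\xi=\sum_{l=1}^mc_l(\zeta_l-\pi_l)$. Put $N=\lceil p^\delta\rceil$ and $J=mNp$. Then $J+2\le n$ and $\mathrm{KL}(h\,\|\,h_N)\le C/p$.

Let $Q$ be the law of the following ordered list of $J+2$ columns. For each $j\le p$ and $l\le m$, take $N$ columns that equal one outside $S$ and have $\mathrm{Bernoulli}(\pi_l)$ entries on $S$. All random entries are independent. Then append the columns $S$ and $S^c$.

For each column in the list, the probability of a value $z$ is at most $e^{C\log^2n}\lambda(z)$. For the last two columns this follows from Lemma A.1(ii), since $s(S^c)\le d$. For a random column, restrict $\gamma$ by $|1-e^{-\gamma/2}-\pi_l|\le1/n$. Mutate the $d$ edges branching off the path from the root to $S$, and leave that path unmutated. These requirements have probability at least $(c/d)^d$. The probability of any given pattern on $S$ is then within a constant factor of its $\mathrm{Bernoulli}(\pi_l)$ probability. Integrating over $\gamma$ proves the assertion.

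Under (1), we may regard an ordered list of $k$ columns as having mass $e^{-\alpha H}\prod_i\alpha\lambda(z_i)/k!$. Consequently,
$$\sum_Z\Pi(Z)f_Z(X)\ge e^{-CJ\log^2n}\int f_Z(X)\,dQ(Z). \tag{9}$$
Let $\varphi$ be the standard normal density. Completing the square shows that, for every loading matrix $A$,
$$f_Z(X)\ge\det(I+Z^TZ)^{-p/2}\,e^{-\|A\|_F^2/2}\prod_{i,j}\varphi\big((X-ZA)_{ij}\big). \tag{10}$$
By Hadamard's inequality, the determinant is at most $(n+1)^{J+2}$.

Choose $A$ as follows. Each column associated with $(j,l)$ has loading $c_l/\sqrt N$ on measurement $j$ and zero on the others. On every measurement, $S$ has loading $-\sqrt N\sum_lc_l\pi_l$ and $S^c$ has loading $-\sqrt N\sum_lc_l$. Then $\|A\|_F^2\le CJ$. Under $Q$, the entries of $ZA$ vanish in the rows outside $S$, and are independent copies of $\xi_N$ in the rows of $S$. Thus (9) and (10) yield
$$\sum_Z\Pi(Z)f_Z(X)\ge e^{-CJp\log^2n}g(X),\qquad g(X)=\prod_{i\in S,\,j}h_N(x_{ij})\prod_{i\notin S,\,j}\varphi(x_{ij}).$$

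We have $\mathrm{KL}(f_{Z_0}\|g)=Kp\,\mathrm{KL}(h\|h_N)\le CK$, so $\log(f_{Z_0}/g)\le O_P(K)$. Also $Jp\le Cp^{2+\delta}\le CK^{1-\delta}$. Therefore
$$\log\Pi(Z_0\mid X)\le-K\log n+CK^{1-\delta}\log^2n+O_P(K),$$
which tends to $-\infty$ in probability because $K\ge n^\delta$.

*Part (ii).* Mutating both top edges shows that $\lambda(\mathbf 1)\ge c$. Let $Z_1$ be $Z_0$ with $j=\lfloor c_1K/\log n\rfloor$ copies of $\mathbf 1$ appended. For small $c_1$, formula (3) gives
$$\frac{\Pi(Z_1)}{\Pi(Z_0)}=\binom{K+j}{j}\Big(\frac{\lambda(\mathbf 1)}{1+H}\Big)^j\ge\Big(\frac{K\lambda(\mathbf 1)}{j(1+H)}\Big)^j\ge e^j.$$
The covariance increases, and its determinant grows by a factor of at most $1+jn$. Hence $f_{Z_1}/f_{Z_0}\ge(1+jn)^{-p/2}$ everywhere, and
$$\Pi(Z_0\mid X)\le e^{-j}(1+jn)^{p/2}\to0.$$

*Part (iii).* Let $S$ be the small group. Let $Z_1$ consist of the columns $\{i\}\cup S^c$ for $i\in S$, followed by $K$ copies of $S^c$. Taking $\gamma\in[1/K,2/K]$ gives $\lambda(\{i\}\cup S^c)\ge c/K^2$ and $\lambda(S^c)\ge c/K$. Since $\lambda(e_i)\le C/n$,
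$$\frac{\Pi(Z_1)}{\Pi(Z_0)}\ge\Big(\frac{cn}{K^4}\Big)^K\ge n^{K/6}.$$
We have $Z_0=Z_1M$, where $M$ stacks $I_K$ on the $K\times K$ matrix with all entries $-1/K$. Thus $\|M\|^2=2$. The range of $Z_1Z_1^T-G_0$ lies in the span of $S$ and $S^c$. Apply Lemma A.3(b) and (7) with $\mathcal A=\{Z_0\}$ and $t=(K/7)\log n$. ∎

### A.5 Proofs of Theorems 5.1–5.3

*Proof of Theorem 5.1.* Obtain $Z_1$ by replacing $S$ with $S\setminus T$. Its columns remain independent, and hence distinct. By (2), reducing the size of a column from $m+1$ to $m$ multiplies its intensity by $(n-m)/m$. This is at least $2$ when $m\le n/3$. Thus $\Pi(Z_1)/\Pi(Z_0)\ge2^{|T|}$. By Lemma A.2, it suffices to apply Lemma A.3(a) and (7) with $\mathcal A=\{Z_0\}$ and $t=0.6|T|$. ∎

*Proof of Theorem 5.2.* The recovery statements follow from Theorem 4.3 and (4). For the lower bounds, take $Z_1=[S_1,\mathbf 1]$, to which Lemma A.3(a) applies.

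Under pIBP, $\lambda(\mathbf 1)\ge c$ and $\lambda(S_2)\le C/n$, so $\Pi(Z_1)/\Pi(Z_0)\ge cn$. Lemma A.2 and (7), with $t=(1-\delta/4)\log n$, prove (i).

Under IBP, (2) gives $\Pi(Z_1)\ge n^{-C}2^{-n}$. Take $\epsilon_0<1/4$ from Lemma A.4 with $\delta/8$ in place of $\delta$, and let
$$\mathcal A=\{\|G-G_0\|_F^2\le\epsilon_0^2n^2\}.$$
On $\mathcal A$, at most $\epsilon_0n$ rows of $G$ have more than $\epsilon_0n$ wrong entries. We can therefore find $i\in S_1$ and $j\in S_2$, both outside these rows, with $G_{ij}=0$.

Fix $i$ and $j$. Condition on the stick-breaking weights and on rows $i,j$ of $Z$. If $G_{ij}=0$, these rows have disjoint supports. The vectors $(1\{G_{il}>0\})_{l\ne i,j}$ and $(1\{G_{jl}>0\})_{l\ne i,j}$ are then independent, and each has i.i.d. entries. Lemma A.4 and a union bound give
$$\Pi(\mathcal A)\le n^2e^{-2(\log2-\delta/8)n}.$$
Take $t=p/2+\delta n/8$ in (7). The first term tends to zero, and the second is at most $n^Ce^{-\delta n/8}$. ∎

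*Proof of Theorem 5.3.* (i) Let $\widehat G$ be the entrywise rounding of $XX^T/p-I$. If all diagonal entries of $G$ are at most $9$, Bernstein's inequality for products of Gaussians gives $P_Z(\widehat G\ne G)\le2n^2e^{-cp}$. If some $G_{ii}\ge10$, the chi-square lower tail gives $P_Z(\widehat G_{ii}\le1)\le e^{-cp}$. Hence, for every $Z$,
$$P_Z\big(\widehat G\ne G,\ \max_i\widehat G_{ii}\le1\big)\le2n^2e^{-cp}. \tag{11}$$

Let $\mathcal O$ be the set of one-column matrices with as many ones as $Z_0$. By (2), $\Pi(\mathcal O)\ge n^{-C}$. By exchangeability, the left side of (6) is the same for all truths in $\mathcal O$. Use (6) with $\phi=1\{\widehat G\ne G_0\}$, multiply by $\Pi(Z_0)$, and sum over $Z_0\in\mathcal O$. The events $\{\widehat G=G_0\}$ are disjoint, so (11) gives
$$E_{Z_0}\Pi(G\ne G_0\mid X)\le2n^2e^{-cp}\big(1+1/\Pi(\mathcal O)\big).$$
This tends to zero when $p\ge C\log n$.

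(ii) Let $\mathcal A=\{\|G-G_0\|_F^2\le\epsilon n^2/10\}$. For small $\epsilon$, we have $|S_1\setminus B|\ge n/3$. On $\mathcal A$, some row $i\in S_1\setminus B$ therefore has at most $0.3\epsilon n$ wrong entries.

Fix $i$. Condition on $\eta$, on the weights, and on the states in every column of the two top edges and the terminal edge of $i$. If a column containing $i$ has a mutated top edge, then $G_{il}>0$ throughout $B$ or throughout $S_2$. Row $i$ then has too many wrong entries. Otherwise, the variables $1\{G_{il}>0\}$, $l\ne i$, are i.i.d. For small $\epsilon$, Lemma A.4 gives $\Pi(\mathcal A)\le ne^{-n/2}$.

Take $Z_1=[S_1,B]$. Restrict $\eta$ to a compact subinterval of $(0,1)$ with positive prior mass. Then $\lambda(S_1)\ge c/n$. Taking $\gamma\in[\epsilon,2\epsilon]$ and mutating exactly the terminal edges of $B$ gives
$$\lambda(B)\ge c\,\{\epsilon(1-\eta)/2\}^{\epsilon n}e^{-2\epsilon n}.$$
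Thus $\Pi(Z_1)\ge e^{-n/6}$ for sufficiently small $\epsilon$. Lemma A.3(b) applies with $M=(1,-1)^T$, and (7) with $t=n/4$ completes the proof. ∎

## Appendix B. Technical Lemmas

### B.1 Nearly Orthogonal Integer Matrices

**Lemma B.1.** *Let $B$ have $K$ columns and entries in $\{0,\pm1\}$, and suppose $\operatorname{rank}(B^TB-I)\le r$, where $r\ge1$. Then there is a matrix $P$, each of whose columns is zero or a signed coordinate vector, such that*
$$\operatorname{rank}(B-P)\le Cr\log(2K).$$

*Proof.* Let $Q$ be the orthogonal projection onto $\ker(B^TB-I)$, and put $O=BQ$. Then $\|O\|\le1$ and $\operatorname{rank}(B-O)\le r$. Define
$$P_{vk}=\operatorname{sign}(O_{vk})\,1\{|O_{vk}|>3/4\},\qquad F=O-P.$$
Each column of $P$ has at most one nonzero entry. The entries of $F$ have absolute value at most $3/4$, and its rows and columns have norm at most $1$.

Put $\rho=\operatorname{rank}(B-P)$ and $j=\lfloor\rho/100\rfloor$. We may assume $j\ge4r$. Fix $\rho$ independent columns of $B-P$, and let $J$ be a uniformly random subset of $j$ of them. For each row $v$, set
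$$x_v=\sum_{k\in J}F_{vk}^2,\qquad y_v=\sum_{k,l\in J,\ k\ne l}F_{vk}^2F_{vl}^2.$$
The row and column bounds give $\mathbb E\sum_vy_v\le(j/\rho)^2\rho\le j/100$. Fix $J$ with $\sum_vy_v\le j/100$. Choose a set $J'$ of $j$ rows such that $Y=(B-P)_{J'J}$ is nonsingular.

We have $x_v^2\le\frac9{16}x_v+y_v$. The average $\bar x$ over $J'$ therefore satisfies $\bar x^2\le\frac9{16}\bar x+\frac1{100}$. Hence $\bar x\le0.6$, that is, $\|F_{J'J}\|_F^2\le0.6j$.

The matrices $Y$ and $F_{J'J}$ differ by rank at most $r$, so their singular values satisfy $\sigma_{r+i}(Y)\le\sigma_i(F_{J'J})$. Also $\|Y\|\le2K$. Since $Y$ is a nonsingular integer matrix, the arithmetic-geometric mean inequality gives
$$1\le|\det Y|\le(2K)^r\Big(\frac{0.6j}{j-r}\Big)^{(j-r)/2}\le(2K)^r(0.8)^{3j/8}.$$
Thus $j\le Cr\log(2K)$, as required. ∎

### B.2 Intensity of Altered Clades

**Lemma B.2.** *Let the tree be balanced. Let $W$ be a subspace of dimension $d$ containing $\mathbf 1$, and let $u_k$, $k\in\mathcal K$, be clades that are linearly independent modulo $W$. Put*
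$$A=\bigcup_{k\in\mathcal K}\Big\{\big((W+u_k)\cup(W-u_k)\big)\setminus\{u_k\}\Big\}.$$
*Then $\lambda(A)\le Cd\Lambda^9/n$.*

*Proof.* The cosets $W\pm u_k$ are pairwise disjoint and disjoint from $W$, and there are at most $2n$ of them. In particular, $A$ contains neither $0$ nor $\mathbf 1$, nor any $u_k$. Put $\gamma_1=\Lambda^4/n$.

*Step 1: small mutation rates.* Realize $z(\gamma)$ as an increasing jump process, in which an edge of length $t$ mutates at rate $t$. From a state $z$, a jump adds a nonempty increment $y=S\setminus z$, where $S$ is a clade. Each leaf belongs to at most $D$ possible increments. Each increment has rate at most $1$, because the edges producing it lie on one path. The total jump rate is at most $n$.

Call a jump *exceptional* if $z\in W$ and $y=u_k$ for some $k$. We claim that, from any state $z$, at most $\kappa=4D(d+1)$ nonexceptional increments lead into $W$ or into one of the cosets $W\pm u_k$.

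Group these increments by their target $W+w$, where $w=0$ or $w=\pm u_k$. For a group $y_1,\dots,y_m$, form the vectors
$$y_1-w,\quad y_2-y_1,\quad\dots,\quad y_m-y_{m-1}.$$
They lie in $W+\operatorname{span}(z)$. They are nonzero, because the increments are distinct and $y_1=w$ would make the jump exceptional. Over all groups, each leaf is in the support of at most $4D$ of these vectors: at most $2D$ through the increments and at most $2D$ through the $\pm u_k$. A space of dimension at most $d+1$ has a set of at most $d+1$ coordinates that meets the support of each of its nonzero vectors. This proves the claim.

Counting expected jumps now gives $\mathbb P\{z(\gamma)\in W\setminus\{0\}\}\le\kappa\gamma$. An exceptional jump can land in $A$ only if it starts in $W\setminus\{0\}$. Hence
$$\mathbb P\{z(\gamma)\in A\}\le\kappa\gamma+n\kappa\gamma^2.$$
The range $\gamma\le\gamma_1$ thus contributes at most $\kappa\gamma_1(1+n\gamma_1)\le Cd\Lambda^9/n$ to $\lambda(A)$.

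*Step 2: columns with few zeros.* Let $N$ be the number of zeros of $z(\gamma)$. We show that, for $m\ge1$,
$$\mathbb P(1\le N\le m)\le Ce^\gamma m/n, \tag{12}$$
and that
$$\mathbb P(1\le N\le m)\le C\gamma m/n\quad\text{if }\ \frac1n\le\gamma\le\frac14\ \text{ and }\ m\le\frac n{24\log^2n}. \tag{13}$$

Because the tree is balanced, the generating function of $N$ is
$$f=\psi_1\circ\cdots\circ\psi_D,\qquad \psi_l(x)=(1-\theta_l+\theta_lx)^{b_l},\qquad\theta_l=e^{-\gamma t_l}.$$
For one such map $\psi$, put $y=1-\theta+\theta x$. The arithmetic-geometric mean inequality gives
$$\psi'(1)\psi'(x)(1-x)^2=b^2y^{b-1}(1-y)^2\le(1-y^b)^2=(1-\psi(x))^2.$$
Apply this along the composition, retaining the equality at the top level. We obtain
$$f'(1)f'(x)(1-x)^2\le\omega:=b^2y^{b-1}(1-y)^2\le1,$$
where now $b=b_1$, $y=\mathbb Ex^{N_1}$, and $N_1$ counts the zeros below one top edge.

Take $x=e^{-1/m}$. Since $f'(1)=ne^{-\gamma}$ and $f'(x)=\mathbb E[Nx^{N-1}]$, it follows that
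$$\mathbb P(m/2<N\le m)\le C\omega e^\gamma m/n. \tag{14}$$
Summing over $m,m/2,m/4,\dots$ proves (12).

For (13), put $\rho=n/m\ge24\log^2n$. The variable $N_1$ lies in $[0,n/b]$ and has mean $e^{-\gamma}n/b$. By convexity,
$$y\le1-e^{-\gamma}(1-e^{-\rho/b}).$$
If $b\le\rho/\log n$, then $y\le\gamma+1/n\le2\gamma\le1/2$, so $\omega\le b^2(2\gamma)^{b-1}\le9\gamma$. Otherwise, $y^{b-1}\le e^{-(b\wedge\rho)/8}\le n^{-3}$, so $\omega\le1/n\le\gamma$. The same dyadic summation of (14) proves (13).

*Step 3: larger mutation rates.* Choose $d$ leaves whose coordinates determine a point of any given coset of $W$. Condition on all edges except the terminal edges of the other $n-d$ leaves. This fixes the chosen coordinates and leaves at most one candidate for $z(\gamma)$ in each coset. A candidate with more than $d+m$ zeros requires at least $m$ specified remaining edges to be unmutated. Its conditional probability is at most $e^{-\gamma\tau m}$.

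Take $m=3\Lambda/\gamma$. Since $\mathbf 1\notin A$,
$$\mathbb P\{z(\gamma)\in A\}\le2n^{-2}+\mathbb P(1\le N\le2d)+\mathbb P(1\le N\le6\Lambda/\gamma).$$
For $\gamma\ge\gamma_1$ we have $6\Lambda/\gamma\le n/(24\log^2n)$. Bound the last term by (13) when $\gamma\le1/4$, and use (12) everywhere else. This gives
$$\mathbb P\{z(\gamma)\in A\}\le Ce^\gamma(d+\Lambda)/n.$$
The range $\gamma_1\le\gamma\le\log n$ therefore contributes at most $C(d+\Lambda)(\log n)/n$ to $\lambda(A)$. The range $\gamma>\log n$ contributes at most $2/n$. ∎

### B.3 Imitating a Gaussian by Binary Features

**Lemma B.3.** *For every integer $M\ge1$ there is a variable $\xi=\sum_{l=1}^mc_l(\zeta_l-\pi_l)$, with independent $\zeta_l\sim\mathrm{Bernoulli}(\pi_l)$ and $0<\pi_l<1$, that has the following property. Let $\xi_N$ be the sum of $N$ independent copies of $\xi/\sqrt N$. Let $h_N$ be the density of $\xi_N$ plus an independent $N(0,1)$ variable, and let $h$ be the $N(0,2)$ density. Then $\mathrm{KL}(h\|h_N)\le C_MN^{-M}$ for all $N\geq1$.*

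*Proof.* We first construct, for every $k\ge3$, sums $\xi^{(k,\pm)}$ of the stated form whose cumulants of orders $3,\dots,k-1$ vanish and whose $k$th cumulant has sign $\pm$.

The $k$th cumulant of a Bernoulli variable with log odds $\theta$ is the $k$th derivative of $\log(1+e^\theta)$. It takes both signs, because the preceding derivative is not identically zero and vanishes at $\pm\infty$. Start from a centered Bernoulli variable with the desired sign, and argue by induction on $k$. For $j=3,\dots,k-1$ in turn, add $R$ independent copies of $aR^{-1/j}\xi^{(j,\pm)}$. Choose $a\ge0$ and the sign so as to cancel the current $j$th cumulant. This preserves the cumulants of orders $3,\dots,j-1$ and changes the $k$th by $O(R^{1-k/j})$. Taking $R$ large at each step preserves its sign.

Let $\xi$ be $\xi^{(8M+2,+)}$, scaled to have variance one. Its first $8M+1$ moments are those of $N(0,1)$. Taylor's formula gives
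$$\big|\mathbb Ee^{it\xi_N}-e^{-t^2/2}\big|\le N\big|\mathbb Ee^{it\xi/\sqrt N}-e^{-t^2/(2N)}\big|\le C|t|^{8M+2}N^{-4M}.$$
Multiplying by $e^{-t^2/2}$ and applying Fourier inversion yields $\|h_N-h\|_\infty\le\varepsilon:=CN^{-4M}$.

Chebyshev's inequality gives $h_N(x)\ge\frac34\varphi(|x|+2)$. Hence $\log(h/h_N)\le C(1+x^2)$, which settles the case $\varepsilon>1/4$. If $\varepsilon\le1/4$, then $\log(h/h_N)\le2\sqrt\varepsilon$ on $\{h\ge\sqrt\varepsilon\}$. On the complement, $h\le\varepsilon^{1/4}\sqrt h$. Therefore
$$\mathrm{KL}(h\|h_N)\le2\sqrt\varepsilon+C\varepsilon^{1/4}\int(1+x^2)\sqrt{h(x)}\,dx\le C_MN^{-M}.$$
This proves the lemma. ∎
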